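# Second Order Convergence of Stochastic Gradient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under classical assumptions, the stochastic gradient algorithm

$$w_{t+1}=w_t-\epsilon_t H(z_t,w_t)$$

drives the gradient of a non convex cost $C$ to zero. We ask when it also drives the negative part of the Hessian to zero along the whole sequence of iterates. For non degenerate noise and regularly decreasing gains, this convergence holds in probability for every cost with bounded second and third derivatives if and only if

$$\liminf_{t\to\infty}\ \frac1{(\log t)^2}\sum_{s<t}\epsilon_s^{3/2}>0 .$$

For gains $t^{-a}$ with $1/2<a\le1$, this means $a<2/3$. Nothing is assumed about the critical points, and the weights need not converge or stay bounded. No Robbins–Monro schedule gives the same guarantee with probability 1.

**Résumé**

Nous déterminons pour quels gains réguliers l'algorithme du gradient stochastique fait tendre vers zéro, en probabilité, la partie négative du hessien d'un coût non convexe. Pour des gains $t^{-a}$, le seuil est $a=2/3$. Aucune hypothèse n'est faite sur les points critiques.

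**Keywords:** Stochastic gradient, Saddle points, Last iterate, Learning rates

**Topic:** Theory

## 1 Introduction

The general convergence theorem of (Bottou, 1991, theorem 2) concerns a cost with bounded second and third derivatives. It states that $C(w_t)$ converges and that $\nabla C(w_t)$ tends to zero, with probability 1. This does not distinguish minima from saddles or maxima. The same paper argues, without proof, that the noise should remove the unstable points.

The first order statement has since been obtained with less smoothness (Bertsekas and Tsitsiklis, 2000). Curvature has been studied in two ways.

- *Avoidance theorems* give probability zero to convergence towards an unstable point, or towards a suitable manifold of such points (Pemantle, 1990; Brandière and Duflo, 1996; Mertikopoulos et al., 2020; Raimond and Tarrès, 2023; Qiu et al., 2026). They allow repeated visits to such points. They control the Hessian at $w_t$ once $w_t$ is known to converge, for instance for bounded trajectories under a Łojasiewicz inequality, with gains $t^{-a}$ and $a>2/3$ (Dereich and Kassing, 2021; Qiu, Ma and Milzarek, 2024).

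- *Complexity bounds* tune the gain to a target accuracy, and show that some or most of the iterates have little negative curvature (Daneshmand et al., 2018; Fang, Lin and Zhang, 2019; Jin et al., 2021). The final iterate is controlled in (Ge et al., 2015) under a global strict saddle assumption.

This paper proves that the negative curvature at the current iterate tends to zero in probability, with no geometric assumption on the cost. It also gives the exact condition on the gains. I know of no earlier result of either kind. The main new step shows that the law of $w_t$ is asymptotically unchanged by a delay of $\sum_{s<t}\epsilon_s^{3/2}$ units of gradient flow time.

Section 2 sets the framework and section 3 gives examples. Three theorems are stated in section 4 and proved in section 5.

## 2 Stochastic Gradient

### 2.1 Framework

The examples $z_1,z_2,\dots$ are independent, with a common distribution. From a fixed $w_1\in\mathbb R^d$, the algorithm computes

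$$w_{t+1}=w_t-\epsilon_tH(z_t,w_t),\tag{1}$$

where $H$ is measurable and $\epsilon_t>0$. Typically $H=\nabla_wJ$ for a loss $J$, and $C(w)=E(J(z,w))$. Negative curvature is measured by

$$\lambda(w)=\max\{0,\,-\lambda_{\min}(\nabla^2C(w))\}.$$

The *noise* is $\xi(z,w)=H(z,w)-\nabla C(w)$, and $\Sigma(w)$ is its covariance. The noise is *non degenerate* on a set if there is a constant $K$ such that, for all $w,w'$ in this set,

$$\Sigma(w)\succeq I/K,\qquad E|\xi(z,w)|^4\le K,\qquad E|\xi(z,w)-\xi(z,w')|^2\le K|w-w'|^2.\tag{2}$$

No density or symmetry is required. Finite training sets are allowed.

### 2.2 Gains

Define

$$\tau_t=\sum_{s<t}\epsilon_s,\qquad S_t=\sum_{s<t}\epsilon_s^{3/2}.$$

We call $t$ the *index* and $\tau_t$ the *time*. Let $e(\theta)=\epsilon_t$ for $\tau_t\le\theta<\tau_{t+1}$.

The gains are *regular* if $\epsilon_t$ is non increasing and, for some $a<1$, the sequence $t^a\epsilon_t$ is eventually non decreasing. In that case $t\epsilon_t\to\infty$ and $\tau_{t+1}\le Kt\epsilon_t$. For large $t$ we thus have $\log(\epsilon_t/\epsilon_{t+1})\le1/t\le K\epsilon_t/\tau_{t+1}$. Summing gives, for large $\theta$ and all $\theta'\ge\theta$,

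$$0\le1-\frac{e(\theta')}{e(\theta)}\le K\,\frac{\theta'-\theta+1}{\theta}.\tag{3}$$

## 3 Examples

### 3.1 A sigmoid unit

Consider the loss $J=(y-\tanh(w^Tx))^2+\beta|w|^2$ with $\beta>0$. Suppose that the data are bounded, that $E(xx^T)$ is invertible, and that $\mathrm{Var}(y\mid x)\ge c>0$. The cost has bounded second and third derivatives and bounded sublevel sets. Conditioning on $x$ gives

$$\Sigma(w)\succeq4c\,E\big(\tanh'(w^Tx)^2\,xx^T\big).$$

The sampling noise alone therefore satisfies (2) on every sublevel set.

### 3.2 Perturbed gradients

Suppose that a learning system satisfies only the two upper bounds in (2). Add to $H$ an independent centered vector with invertible covariance and finite fourth moment, for instance small random signs. All of (2) then holds, and the cost is unchanged.

## 4 Convergence

### 4.1 Sufficient Conditions

**Theorem 1** *Let $C$ have a bounded and Lipschitz Hessian, and let the gains be regular. Assume:*

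$$\begin{array}{rl}
i)&\forall w,\ E(H(z,w))=\nabla C(w)\\[2pt]
ii)&\sum\epsilon_t=\infty,\quad\sum\epsilon_t^2<\infty\\[2pt]
iii)&\exists A,B,\ \forall w,\ E|H(z,w)|^2\le A+BC(w)\\[2pt]
iv)&C\text{ is bounded below}\\[2pt]
v)&\text{the noise is non degenerate on each set }\{C\le m\}\\[2pt]
vi)&\liminf S_t/(\log t)^2>0.
\end{array}$$

*Then, with probability 1, $C(w_t)$ converges and $\nabla C(w_t)\to0$. Moreover,*

$$\lambda(w_t)\to0\quad\text{in probability.}$$

Assertions *i)* to *iv)* and the first two conclusions are those of (Bottou, 1991). The last conclusion is the new one. It also holds in every $L^p$, $p<\infty$, because $\lambda$ is bounded. Some assumption like *v)* is unavoidable, since a noiseless algorithm started on a maximum stays there.

When the sublevel sets are bounded, compactness gives a statement about the weights. The distance from $w_t$ to the set $\{\nabla C=0,\ \nabla^2C\succeq0\}$ then tends to zero in probability.

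The following heuristic, which the proofs do not use, explains assertion *vi)*. A trajectory sliding at speed $v_s$ lowers the cost by $\sum\epsilon_sv_s^2$. The noise meanwhile gives its arrival time a variance $\sum\epsilon_s^2/v_s^2$. The product of these sums is at least $S_t^2$. Only a finite decrease of the cost is available, so the arrival time is uncertain by at least a multiple of $S_t$. On the other hand, the time spent under negative curvature is $o(\log^2t)$. Under *vi)*, such an episode is too short to be met at a prescribed index.

### 4.2 Necessary Conditions

Call *elementary* a loss $J(z,w)=C(w)+z^Tw$, where $z$ is uniform on the vertices of a cube centered at the origin, and where $C$ is smooth, bounded below, and has bounded derivatives of each order at least two. Such a loss meets all the requirements of theorem 1 on the cost and on the noise.

**Theorem 2** *Let the gains be non increasing, satisfy ii), and violate vi). There are an elementary loss on $\mathbb R^3$, a starting point, a number $\gamma>0$ and deterministic indices $n_k\to\infty$ such that*

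$$P\big(\lambda(w_{n_k})\ge\gamma\text{ for all }k\big)\ge1/2 .$$

Assertion *vi)* is thus necessary and sufficient among regular gains satisfying *ii)*. In particular:

- For $\epsilon_t=t^{-a}$ with $1/2<a\le1$, second order convergence is guaranteed exactly when $a<2/3$.
- For $\epsilon_t=(t+t_0)^{-2/3}\log^b(t+t_0)$ with $t_0$ large, it is guaranteed exactly when $b\ge2/3$.

The mode of convergence cannot be strengthened either.

**Theorem 3** *For any gains satisfying ii), there are an elementary loss on $\mathbb R^2$ and a starting point such that $\limsup\lambda(w_t)>0$ with probability at least $1/2$.*

The weights go to infinity in both constructions, as the assumptions of (Bottou, 1991) allow. We do not claim that *vi)* is necessary for the smaller class of costs with bounded sublevel sets.

## 5 Proofs

The letter $K$ denotes constants that may change from line to line.

### 5.1 First order facts and a reduction

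This subsection is standard. We may assume $C\ge0$ and $A,B\ge0$. Let $L$ bound the Hessian. Then $|\nabla C|^2\le2LC$, and

$$E\big(C(w_{t+1})\mid z_1,\dots,z_{t-1}\big)\le C(w_t)-\epsilon_t|\nabla C(w_t)|^2+\tfrac L2\epsilon_t^2\,(A+BC(w_t)).$$

The almost supermartingale theorem (Robbins and Siegmund, 1971) shows that $C(w_t)$ converges with probability 1. Taking expectations shows that $E\,C(w_t)$ is bounded and that

$$R_n=\sum_{t\ge n}\big(\epsilon_tE|\nabla C(w_t)|^2+\epsilon_t^2\big)\quad\text{is finite and tends to }0.\tag{4}$$

Write $\xi_t=\xi(z_t,w_t)$. The martingale $\sum\epsilon_t\xi_t$ is bounded in $L^2$, and converges.

By (4), $\liminf|\nabla C(w_t)|=0$. Suppose that the upper limit exceeds $2c>0$. There are then arbitrarily late $u<v$ with $|\nabla C(w_u)|>2c$, $|\nabla C(w_v)|<c$, and $|\nabla C(w_t)|\ge c$ for $u\le t<v$. They satisfy

$$\frac cL\le|w_v-w_u|\le\frac1c\sum_{u\le t<v}\epsilon_t|\nabla C(w_t)|^2+\Big|\sum_{u\le t<v}\epsilon_t\xi_t\Big|.$$

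The right side tends to zero with probability 1. Hence $\nabla C(w_t)\to0$.

For the last conclusion of theorem 1, *we may assume that (2) holds on all of $\mathbb R^d$*. Indeed, the function $\chi(w)=\min\{1,(m+1-C(w))_+\}$ is Lipschitz. Replace $\xi$ by $\chi\xi+(1-\chi)\zeta$, where $\zeta$ is an independent standard Gaussian vector. The new noise satisfies (2) everywhere, and *i)*, *iii)* still hold. The two trajectories coincide on the event $\sup_tC(w_t)\le m$, whose probability tends to 1 as $m\to\infty$.

We keep this assumption through section 5.5. We shall also use the inequality

$$|w_v-w_u|^2\le2(\tau_v-\tau_u)\sum_{u\le t<v}\epsilon_t|\nabla C(w_t)|^2+2\Big|\sum_{u\le t<v}\epsilon_t\xi_t\Big|^2.\tag{5}$$

### 5.2 Time spent under negative curvature

The first lemma adapts to decreasing gains two ideas found in (Jin et al., 2021). Two coupled trajectories separate near a saddle, and a trajectory that moves must lower the cost.

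**Lemma 1** *For each $\gamma>0$, $\displaystyle\sum_{t\ge2}\frac{\epsilon_t}{\log^2t}\,P(\lambda(w_t)\ge\gamma)<\infty$.*

*Proof.* Let $n(t)$ be the first index $n$ with $\tau_n-\tau_t\ge(8/\gamma)\log t$. We claim that there are $r,p>0$ and $t_0$ with the following property. If $t\ge t_0$ and $\lambda(x)\ge\gamma$, the trajectory started from $w_t=x$ leaves the ball $B(x,r)$ by index $n(t)$ with probability at least $p$.

Let $\Gamma=\nabla^2C(x)$. At most $d-1$ of its eigenvalues lie in $(-\gamma,-\gamma/2)$. This interval therefore contains an interval $(-\mu-\nu,-\mu+\nu)$ free of eigenvalues, with $\nu=\gamma/(4d)$. Let $\Pi\neq0$ be the spectral projector for the eigenvalues at most $-\mu-\nu$, and let $\Pi'=I-\Pi$.

Run two copies $w,w'$ from $x$. They use independent examples at index $t$ and the same examples afterwards. Put $D_s=w_s-w'_s$. By (2) and the Paley–Zygmund and Markov inequalities, there are $\kappa\in(0,1)$ and $p>0$, independent of $x$ and $t$, such that

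$$|\Pi D_{t+1}|\ge\kappa\epsilon_t\quad\text{and}\quad|\Pi D_{t+1}|\ge\kappa|\Pi'D_{t+1}|\tag{6}$$

with probability at least $4p$.

For $s>t$ we have $D_{s+1}=(I+\epsilon_sN_s)D_s-\epsilon_s\Gamma_sD_s$. Here $\Gamma_s$ is the average Hessian on the segment $[w'_s,w_s]$, and

$$N_s=-\big(\xi(z_s,w_s)-\xi(z_s,w'_s)\big)D_s^T/|D_s|^2,$$

with $N_s=0$ if $D_s=0$. Given the past, $N_s$ is centered and has bounded second moment. The matrices $M_{t+1}=I$, $M_{s+1}=(I+\epsilon_sN_s)M_s$ thus form a martingale. Given the first step, Doob's inequality bounds $E\sup_s\|M_s-I\|^2$ by $K\sum_{s>t}\epsilon_s^2$. For any fixed $r\le1/2$ and for $t$ large, (6) and $\sup_s\|M_s-I\|\le r$ therefore hold together with probability at least $2p$.

On this event, put $Y_s=M_s^{-1}D_s$. Then

$$Y_{s+1}=Y_s-\epsilon_sM_{s+1}^{-1}\Gamma_sM_sY_s .$$

While both copies are in $B(x,r)$, the matrix $M_{s+1}^{-1}\Gamma_sM_s$ is within $Kr$ of $\Gamma$. Since $\epsilon_sL\le1$ for large $s$,

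$$\begin{aligned}|\Pi Y_{s+1}|&\ge(1+(\mu+\nu)\epsilon_s)|\Pi Y_s|-Kr\epsilon_s|Y_s|,\\ |\Pi'Y_{s+1}|&\le(1+(\mu-\nu)\epsilon_s)|\Pi'Y_s|+Kr\epsilon_s|Y_s|.\end{aligned}$$

Choose $r$ with $2Kr\le\kappa\nu$. If $|\Pi Y_s|\ge\kappa|\Pi'Y_s|$, then $|Y_s|\le2|\Pi Y_s|/\kappa$, and so

$$|\Pi Y_{s+1}|\ge(1+\mu\epsilon_s)|\Pi Y_s|\ge\kappa|\Pi'Y_{s+1}|.$$

Now $1+\mu\epsilon_s\ge\exp(\gamma\epsilon_s/4)$. If neither copy left the ball by index $n(t)$, induction would give $2r\ge|D_{n(t)}|\ge\epsilon_tt^2/K$. This is false for large $t$. The two copies have the same law, which proves the claim.

Let $u_1$ be the first $t\ge t_0$ with $\lambda(w_t)\ge\gamma$. Let $v_k$ be the smaller of $n(u_k)$ and the first index after $u_k$ at which the trajectory is outside $B(w_{u_k},r)$. Let $u_{k+1}$ be the first $t\ge v_k$ with $\lambda(w_t)\ge\gamma$. Omitting the terms with $u_k=\infty$, we have

$$\sum_{t\ge t_0}\frac{\epsilon_t}{\log^2t}\mathbf 1_{\lambda(w_t)\ge\gamma}\le K\sum_k\frac1{\log u_k}.$$

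When the exit occurs, (5) gives

$$\frac{r^2}{\log u_k}\le K\sum_{u_k\le t<v_k}\epsilon_t|\nabla C(w_t)|^2+K\Big|\sum_{u_k\le t<v_k}\epsilon_t\xi_t\Big|^2 .$$

The exit has conditional probability at least $p$. The intervals are disjoint and their ends are stopping times. Taking expectations yields $pr^2\,E\sum_k1/\log u_k\le KR_1<\infty$. ∎

Lemma 1 controls only averages over time. The next two lemmas allow us to pass to a single index.

### 5.3 A Gaussian model for one unit of time

Let $W_2$ denote the quadratic Wasserstein distance. We use the following consequence of (Bonis, 2020, theorem 1). *If $X_1,\dots,X_n$ are independent and identically distributed in $\mathbb R^d$, centered, with identity covariance, then*

$$W_2^2\Big(\mathrm{law}\big(n^{-1/2}\textstyle\sum_jX_j\big),\,\mathcal N(0,I)\Big)\le K_d\,E|X_1|^4/n,\tag{7}$$

*where $K_d$ depends only on $d$.*

Let $\Phi$ be the time one map of the flow $\dot x=-\nabla C(x)$. Define

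$$V(x)=\int_0^1e^{-u\nabla^2C(x)}\,\Sigma(x)\,e^{-u\nabla^2C(x)}\,du,\qquad\mathcal G_\eta(x)=\mathcal N\big(\Phi(x),\eta V(x)\big).$$

The maps $\Phi$ and $V$ are Lipschitz, and $I/K\preceq V\preceq KI$. The formula for the relative entropy of two Gaussian laws gives

$$\mathrm{KL}\big(\mathcal G_\eta(x)\,\|\,\mathcal G_\eta(y)\big)\le K|x-y|^2/\eta\qquad(0<\eta\le1).\tag{8}$$

**Lemma 2** *Let $\eta\le1/36$ and $\delta\le1/2$. Run (1) from $w_1=x$ for $n$ steps, with gains $a_j$ such that $|a_j/\eta-1|\le\delta$ and $|\sum a_j-1|\le3\sqrt\eta$. Then*

$$W_2^2\big(\mathrm{law}(w_{n+1}),\mathcal G_\eta(x)\big)\le K\eta\,\big(|\nabla C(x)|^2+\eta+\delta^2\big).$$

*Proof.* Put $g=|\nabla C(x)|$ and $\Gamma=\nabla^2C(x)$. The assumptions give $1/3\le n\eta\le3$ and $|n\eta-1|\le K(\delta+\sqrt\eta)$.

Let $x_j$ be the noiseless gradient descent with the same start and gains. Along this sequence, and along the flow up to time $3/2$, the gradient is at most $Kg$. Hence $|x_j-x|\le Kg$. The error bound for Euler's method gives

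$$|x_{n+1}-\Phi(x)|\le Kg\,\big(\eta+|\textstyle\sum a_j-1|\big)\le Kg\sqrt\eta.$$

Put $v_j=w_j-x_j$. The Burkholder and Gronwall inequalities give $E|v_j|^4\le K\eta^2$. Furthermore,

$$v_{j+1}=(I-a_j\Gamma)v_j-a_j\xi(z_j,x)-a_jr_j-a_jm_j .$$

The term $r_j=\nabla C(w_j)-\nabla C(x_j)-\Gamma v_j$ satisfies $|r_j|\le K(g+|v_j|)|v_j|$, because the Hessian is Lipschitz. The terms $m_j=\xi(z_j,w_j)-\xi(z_j,x)$ are martingale differences, with $E|m_j|^2\le K(g^2+\eta)$. Up to a mean square error $K\eta(g^2+\eta)$, the vector $v_{n+1}$ therefore equals

$$-\sum_jF_j\,\xi(z_j,x),\qquad F_j=a_j\prod_{i>j}(I-a_i\Gamma).$$

To apply (7), we make the summands identically distributed by randomizing the weights. Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$, independent of the examples. Put $F'_j=\sqrt{\eta/n}\;e^{-(1-U_j)\Gamma}$. We have

$$E(U_j-j/n)^2\le K\eta,\qquad\Big|\sum_{i>j}a_i-(1-j/n)\Big|\le K(\delta+\sqrt\eta).$$

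The product in $F_j$ is within $K\eta$ of $\exp(-\Gamma\sum_{i>j}a_i)$. Hence $E\|F_j-F'_j\|^2\le K\eta^2(\delta^2+\eta)$. By orthogonality, replacing every $F_j$ by $F'_j$ costs at most $K\eta(\delta^2+\eta)$ in mean square.

The examples are exchangeable, so undoing the sorting does not change the law of $\sum F'_j\,\xi(z_j,x)$. This law is that of $\sqrt{\eta/n}$ times a sum of $n$ independent copies of $e^{-U\Gamma}\xi(z,x)$, with $U$ uniform. These vectors are centered, with covariance $V(x)$ and bounded fourth moment. By (7), the squared distance to $\mathcal N(0,\eta V(x))$ is at most $K\eta^2$. The triangle inequality concludes. ∎

### 5.4 Invariance under delays

We cut the trajectory into blocks in two ways, with slightly different durations, and compare both with the same Gaussian chain. The conversion of one step Wasserstein errors into a relative entropy is in the spirit of (Altschuler and Chewi, 2024).

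**Lemma 3** *Suppose that the gains are regular, satisfy ii), and that $S_n\to\infty$. Let $\mathcal W_n=\{t\ge n:\ \tau_t-\tau_n\le S_n\}$. For every bounded Lipschitz function $\psi$,*

$$\max_{n'\in\mathcal W_n}\big|E\psi(w_{n'})-E\psi(w_n)\big|\to0 .$$

*Proof.* Fix a large $T$. Below, $\omega(T)$ denotes bounds that tend to zero as $T\to\infty$ and do not depend on $n$ or $n'$.

*The blocks.* For $n$ large, choose $\theta_0\in[T,T+1)$ such that $N=\tau_n-\theta_0$ is an integer. Put

$$\theta_k=\theta_0+k,\qquad\eta_k=e(\theta_k),\qquad\sigma_k=\sum_{j<k}\sqrt{\eta_j}.$$

Since $e$ is non increasing and $\int e=\sum\epsilon_t^2$, we have $\sum_k\eta_k\le\omega(T)$. For large $n$ we also have $\sigma_N\ge\int_{\theta_0}^{\tau_n}\sqrt{e(\theta)}\,d\theta\ge S_n/2$. Each $n'\in\mathcal W_n$ thus satisfies $\tau_{n'}=\theta_N+c\,\sigma_N$ for some $c\in[0,2]$.

Let $t_k$ be the first index whose time is at least $\theta_k+c\sigma_k$. Then $t_N=n'$, and $t_0$ does not depend on $c$. The overshoot at $t_k$ is at most $\eta_k$. The gains of the block $t_k\le t<t_{k+1}$ therefore have a sum within $3\sqrt{\eta_k}$ of 1.

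By (3), the ratios of these gains to $\eta_k$ are within $\delta_k=K(1+\sigma_k)/\theta_k$ of 1. Hardy's inequality gives $\sum_{k\ge1}(\sigma_k/k)^2\le4\sum_k\eta_k$, so that

$$\sum_k\delta_k^2\le K/T+K\sum_k\eta_k\le\omega(T).$$

In particular, lemma 2 applies to every block when $T$ is large.

Put $\bar w_k=w_{t_k}$. For $t$ in block $k$, we have $|\nabla C(\bar w_k)|^2\le2|\nabla C(w_t)|^2+2L^2|w_t-\bar w_k|^2$. Multiply by $\epsilon_t$, sum over the block, and use (5). This gives $E|\nabla C(\bar w_k)|^2\le K(R_{t_k}-R_{t_{k+1}})$. Consequently,

$$b_k=E|\nabla C(\bar w_k)|^2+\eta_k+\delta_k^2\quad\text{satisfies}\quad\sum_{k<N}b_k\le\omega(T).$$

*The comparison.* We construct the Markov chain $(\bar w_k)$ together with a sequence $(Y_k)$, starting from $Y_0=\bar w_0$. Given the past, draw $(\bar w_{k+1},Y_{k+1})$ from an optimal coupling between the transition of block $k$ from $\bar w_k$ and the law $\mathcal G_{\eta_k}(\bar w_k)$. Optimal couplings can be selected measurably (Villani, 2009, corollary 5.22). Lemma 2 gives

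$$E|\bar w_{k+1}-Y_{k+1}|^2\le K\eta_kb_k.\tag{9}$$

Let $(X_k)$ be the Markov chain with transitions $\mathcal G_{\eta_k}$ and with the initial law of $\bar w_0$. *Its law does not depend on $c$.*

Given $Y_0,\dots,Y_k$, the law of $Y_{k+1}$ is the conditional average of $\mathcal G_{\eta_k}(\bar w_k)$. Apply the chain rule and the convexity of relative entropy, then (8) and (9). Since $Y_0=\bar w_0$ and $\eta_{k-1}\le2\eta_k$, we obtain

$$\begin{aligned}\mathrm{KL}\big(\mathrm{law}(Y_0,\dots,Y_N)\,\|\,\mathrm{law}(X_0,\dots,X_N)\big)&\le\sum_{k<N}E\,\mathrm{KL}\big(\mathcal G_{\eta_k}(\bar w_k)\,\|\,\mathcal G_{\eta_k}(Y_k)\big)\\&\le K\sum_{k<N}b_k\le\omega(T).\end{aligned}$$

Pinsker's inequality compares $Y_N$ with $X_N$, and (9) compares $Y_N$ with $\bar w_N=w_{n'}$. Hence

$$|E\psi(w_{n'})-E\psi(X_N)|\le\omega(T).$$

This holds for every $n'\in\mathcal W_n$, including $n'=n$, with the same law for $X_N$. Let $n\to\infty$, then $T\to\infty$. ∎

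### 5.5 Proof of theorem 1

The function $\lambda$ is Lipschitz. Given $\gamma>0$, choose a Lipschitz $\psi$ with $\mathbf 1_{\lambda\ge2\gamma}\le\psi\le\mathbf 1_{\lambda\ge\gamma}$.

We have $S_n=o(\tau_n)$, while regularity gives $\tau_{2n}-\tau_n\ge n\epsilon_n/2\ge\tau_n/K$. Thus $\mathcal W_n\subset[n,2n]$ for large $n$. The gains in $\mathcal W_n$ add up to at least $S_n$, so

$$\min_{t\in\mathcal W_n}E\psi(w_t)\le\frac{\log^2(2n)}{S_n}\sum_{t\ge n}\frac{\epsilon_t}{\log^2t}P(\lambda(w_t)\ge\gamma).$$

The first factor is bounded by *vi)*, and the second tends to zero by lemma 1. Lemma 3 now gives $E\psi(w_n)\to0$. Therefore $P(\lambda(w_n)\ge2\gamma)\to0$. ∎

### 5.6 Proof of theorem 2

One coordinate will act as a clock. At chosen clock readings, the other two take turns at being unstable, each too briefly to amplify the noise. This uses the familiar delayed loss of stability in slowly driven systems (Berglund and Gentz, 2002).

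Replacing $(\epsilon_t,J)$ by $(c\epsilon_t,J/c)$ does not change the trajectory. We may thus assume $\sum\epsilon_t^2\le\alpha^2$ for a small constant $\alpha$, and take $z=(z^0,z^1,z^2)$ uniform on $\{-1,1\}^3$. Monotonicity then gives $\epsilon_t\le t^{-1/2}$.

Fix four smooth functions on $\mathbb R$:

- a probability density $\varphi$ supported in $[-1,1]$;
- a function $\chi$ with values in $[0,1]$, supported in $[2,8]$ and equal to 1 on $[3,7]$;
- a function $p$ with period 1 and mean zero, such that $p\le-2$ on $[0,1/2]$;
- a compactly supported function $q$ equal to $y^2/2$ on $[-1,1]$.

The constants $K$ below depend only on these functions. We take $\alpha$ small enough, and consider only $k\ge k_0$ with $k_0$ large enough.

*The windows.* For indices $t_k$ to be chosen, put

$$T_k=\tau_{t_k},\quad D_k=16^k(1+S_{t_k}),\quad\ell_k=2^k\sqrt{D_k},\quad I_k=[T_k+2D_k,\,T_k+8D_k].$$

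Since *vi)* fails, we can choose the $t_k$ successively so that $T_{k+1}>T_k+11D_k$ and $\log t_k\ge2^k\ell_k$. Note also that $\ell_k\ge8^k$ and $2^k\ell_k\le D_k=4^{-k}\ell_k^2$.

Let $m_k$ be the first index whose time is at least $T_k+10D_k$. Then $S_{m_k}-S_{t_k}\le11D_kt_k^{-1/4}\le1$.

*The clock.* Define $G>0$ on $[0,\infty)$ by

$$G(\theta)^{-2}=(1+\theta)^{-2}+\sum_k\frac{2^{-k}\sqrt{e(\theta)}}{1+S_{t_k}}\,\mathbf 1_{\theta<\tau_{m_k}} .$$

This function is non decreasing, with $1/2\le G(\theta)\le1+\theta$ and $\int G^{-2}\le2$. For $t<m_k$ we have $\epsilon_t^2G(\tau_t)^2\le2^k(1+S_{t_k})\epsilon_t^{3/2}$. Hence

$$\sum_{t<m_k}\epsilon_t^2G(\tau_t)^2\le4^{-k}D_k^2,\qquad\sum_{t_k\le t<m_k}\epsilon_t^2G(\tau_t)^2\le11D_k^2t_k^{-1/4}\le4^{-k}.\tag{10}$$

For real $\theta$, let

$$g_0(\theta)=\inf_{u\ge0}\{G(u/2)+|\theta-u|\},\qquad g(\theta)=\min\Big\{g_0(\theta),\ \inf_k\big(\ell_k+\mathrm{dist}(\theta,I_k)\big)\Big\}.$$

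The function $g$ is 1-Lipschitz and at least $1/2$. Moreover $\int g^{-2}<\infty$. Indeed, the set $\{g_0<r\}$ is empty for $r\le1/2$, and has measure at most $2|\{G<r\}|+2r$. Integration against $2r^{-3}dr$ gives $\int g_0^{-2}<\infty$. The other terms contribute at most $\sum_k(6D_k/\ell_k^2+2/\ell_k)<\infty$.

Solve $\Theta_0'=g(\Theta_0)$ with $\Theta_0(0)=0$, and put $\Theta=\Theta_0*\varphi$. This is a smooth increasing bijection of $\mathbb R$. The function $\log\Theta_0'$ is 1-Lipschitz, and $\Theta(x)=\Theta_0(x')$ for some $x'$ with $|x'-x|\le1$. It follows that

$$g(\Theta)/8\le\Theta'\le8g(\Theta),\qquad|\Theta^{(j)}|\le K_j\Theta'\quad(j\ge1).\tag{11}$$

The function $f(x)=\int_x^\infty du/\Theta'(u)$ is therefore bounded, and so is each of its derivatives.

*The cost.* For $i=1,2$, let

$$B_{ik}(\theta)=\chi\Big(\frac{\theta-T_k}{D_k}\Big)\,p\Big(\frac\theta{\ell_k}+\frac i2\Big),\qquad B_i=\sum_kB_{ik},$$

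$$C(x,y)=f(x)+\tfrac12|y|^2+\sum_{i=1}^2B_i(\Theta(x))\,q(y^i).$$

We have $|B_{ik}^{(j)}|\le K_j\ell_k^{-j}$, and $\Theta'\le8\ell_k$ wherever $\Theta\in I_k$. By (11), each derivative of $B_i\circ\Theta$ is bounded. The loss is thus elementary.

Start from $\Theta(x_1)=0$ and $y_1=0$. The first coordinate obeys

$$x_{t+1}=x_t+\epsilon_t\big(1/\Theta'(x_t)-c_t-z_t^0\big).$$

Here $|c_t|\le K\min(1,|y_t|^2)$, and $c_t=0$ unless $\Theta(x_t)$ belongs to some $I_k$. By Taylor's formula and (11), the clock error $\Delta_t=\Theta(x_t)-\tau_t$ satisfies

$$\Delta_{t+1}-\Delta_t=-\epsilon_t\Theta'(x_t)(z_t^0+c_t)+\rho_t,\qquad|\rho_t|\le K\epsilon_t^2\Theta'(x_t).\tag{12}$$

If $|\Delta_t|\le1+\tau_t$, then $g(\Theta(x_t))\le G(\tau_t)+1$, and so $\Theta'(x_t)\le24G(\tau_t)$.

*A good event.* Define the martingales

$$Z_t=\sum_{u<t}\epsilon_uz_u,\qquad N_t=\sum_{u<t}\epsilon_u\min\{\Theta'(x_u),24G(\tau_u)\}\,z_u^0 .$$

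Consider the event on which, for every $k$,

- $|Z_t|\le1/20$ and $|N_t|\le(1+\tau_t)/2$ for all $t$;
- $|N_t|\le D_k/2$ for $t\le m_k$;
- $|N_t-N_{t_k}|\le1/2$ and $|Z_t-Z_{t_k}|\le t_k^{-1/8}$ for $t_k\le t\le m_k$.

Doob's inequality and (10) bound the probability of failure by $K\alpha^2+K\sum_{k\ge k_0}4^{-k}\le1/2$. For the first bound on $N_t$, apply Doob's inequality to $\sum(N_{u+1}-N_u)/(1+\tau_u)$, whose variance is at most $K\alpha^2$, and sum by parts.

*The induction.* On this event we prove the following statements, for all $k$, by induction on $t$.

(a) $|\Delta_t|\le1+\tau_t$. If $t\le m_k$, then $|\Delta_t|\le D_k$. If $t_k\le t\le m_k$, then $|\Delta_t-\Delta_{t_k}|\le1$.

(b) $\Theta(x_t)\in I_k$ only if $\tau_t\ge T_k+D_k$ and $t<m_k$.

(c) $|y_t|\le1/5$. If $\tau_t\ge T_k+D_k$ and $t\le m_k$, then $|y_t|\le\exp(-\ell_k)$.

They hold at $t=1$. Assume them before $t$. By (b) and (c),

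$$\sum_{u<t}\epsilon_u\big(1+\Theta'(x_u)\big)|c_u|\le K\sum_kD_k\ell_k\exp(-2\ell_k)\le1/4.\tag{13}$$

The sum of the $|\rho_u|$ before $t$ is at most $K\alpha^2(1+\tau_t)$. If $t\le m_k$, then (10) and the Cauchy–Schwarz inequality bound it by $K\alpha D_k$, and bound its part after $t_k$ by $K\alpha$. Summing (12) proves (a).

If $t\le m_k$, (b) follows from (a). If $t>m_k$, we use $\Theta(x_{m_k})\ge T_k+9D_k$. By (11), the point $x_{m_k}$ lies to the right of $\Theta^{-1}(I_k)$, at distance at least $\frac18\log(1+D_k/\ell_k)\ge1$. By (13) and the bound on $Z$, we have $x_t\ge x_{m_k}-1/4-1/10$. This proves (b).

For (c), put $\beta_u=1+B_i(\Theta(x_u))$. For any starting index $s$, the sequence $\hat y_u=y_u+Z_u-Z_s$ satisfies, for $s\le u<t$,

$$\hat y^i_{u+1}=(1-\epsilon_u\beta_u)\,\hat y^i_u+\epsilon_u\beta_u\,(Z^i_u-Z^i_s).\tag{14}$$

Let $k$ be such that $m_{k-1}<t\le m_k$, with $m_{k_0-1}=1$.

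Suppose first that $\tau_t<T_k+D_k$, and take $s=m_{k-1}$. By (b), all the $\beta_u$ equal 1, so (14) is a convex combination. Since $|y_s|\le1/10$, we get $|\hat y_t|\le1/10$ and $|y_t|\le1/5$.

Otherwise take $s=t_k$. By (b), $\beta_j=1+B_{ik}(\Theta(x_j))$ for $s\le j<t$. By (a), $\Theta(x_j)$ is within 2 of $\theta+\Delta_s$ for all $\theta\in[\tau_j,\tau_{j+1}]$. The function $B_{ik}$ is $(K/\ell_k)$-Lipschitz. Because $p$ has mean zero, integration by parts bounds the integral of $B_{ik}$ over any interval by $K\ell_k$ in absolute value. Hence

$$\sum_{u\le j<t}\epsilon_j\beta_j\ge\tfrac12(\tau_t-\tau_u)-K\ell_k\qquad(s\le u\le t).$$

Solving (14), with $0\le1-\epsilon_j\beta_j\le\exp(-\epsilon_j\beta_j)$, gives

$$|y_t|\le K\exp(K\ell_k)\big(\exp(-D_k/2)+t_k^{-1/8}\big)\le\exp(-\ell_k).$$

The last step holds because $D_k$ and $\log t_k$ are both at least $2^k\ell_k$. The induction is complete.

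Finally, let $n_k$ be the first index whose time is at least $T_k+5D_k$. By (a), $\Theta(x_{n_k})\in[T_k+3D_k,T_k+7D_k]$. At every point of this interval, one of $B_1,B_2$ is at most $-2$. By (c), the corresponding diagonal entry of the Hessian at $w_{n_k}$ is $1+B_i\le-1$. Thus $\lambda(w_{n_k})\ge1$ for all $k$, and undoing the scaling gives $\gamma$. ∎

### 5.7 Proof of theorem 3

Keep the scaling and the functions $\chi,q$ of section 5.6, with $z$ now uniform on $\{-1,1\}^2$. The martingale $Z_t$ converges. By the theorems of Doob and Egorov, there are deterministic $r_n\downarrow0$, with $r_1\le1/10$, such that

$$\sup_{u,v\ge n}|Z_v-Z_u|\le r_n\quad\text{for all }n$$

with probability at least $1/2$. We work on this event.

Let $\chi_1$ be smooth, with values in $[0,1]$, supported in $[-1,12]$ and equal to 1 on $[0,11]$. For points $X_0=-10$ and $X_k\ge X_{k-1}+20$, define

$$C(x,y)=\int_x^\infty\Big(\frac1{1+u^2}+\sum_{k\ge1}2^{-k}\chi_1(u-X_k)\Big)du+\frac{y^2}2-2q(y)\sum_{k\ge1}\chi(x-X_k).$$

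The loss is elementary, with derivative bounds that do not depend on the $X_k$. Start at the origin. We choose the $X_k$ successively.

Suppose that the trajectory comes within distance 1 of $(X_{k-1}+10,0)$, as it does for $k=1$. From then until $x_t\ge X_k$, the first coordinate cannot go back by more than $1/10$. The last term of $C$ thus remains inactive, and $y_t$ obeys (14) with $\beta_u=1$.

The drift of $x_t$ on this stretch is at most 2, and has a positive lower bound. The level $X_k$ is therefore reached, at some index $n$, after a time at least $(X_k-X_{k-1}-12)/2$. Equation (14) gives $|y_t|\le2$ throughout. Applying it again from the middle of this time interval shows that $y_n\to0$ as $X_k\to\infty$. Also $n\to\infty$, and both limits are uniform on our event.

The gradient flow from $(x_n,0)$ follows the axis $y=0$, with speed between $2^{-k}$ and 2 on $[X_k,X_k+11]$. It passes $X_k+5$ and $X_k+10$ within time $10\cdot2^k$. On this fixed horizon, Gronwall's inequality makes the distance between the iterates and the flow arbitrarily small, once $|y_n|$, $r_n$ and $\sup_{t\ge n}\epsilon_t$ are small.

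For $X_k$ large enough, some iterate is therefore within distance 1 of $(X_k+5,0)$, and there $\partial_y^2C=-1$. A later iterate is within distance 1 of $(X_k+10,0)$, which continues the induction. Hence $\lambda(w_t)\ge1$ infinitely often. ∎

## 6 Conclusion

With non degenerate noise, the stochastic gradient algorithm asymptotically satisfies the second order necessary condition for a minimum as well as the first, whatever the structure of the critical points. For regular gains, this guarantee requires exactly one addition to the two classical conditions: the sum $\sum_{s<t}\epsilon_s^{3/2}$ must grow at least like $\log^2t$. The convergence holds in probability, and in general not with probability 1.
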